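# Sharp Projection Thresholds for Principal Component Regression with Hilbert-Space-Valued Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Hoch and Kosorok project a Hilbert-space-valued covariate onto a finite-dimensional subspace before extracting principal components. They obtain root-$n$ inference when the discarded variance $\delta_n$ is $o(n^{-1})$. We determine how far this condition can be relaxed by any procedure that, like theirs, sees each covariate only through its projection and the norm of its residual. We assume known means, a fixed number $m$ of separated leading eigenvalues, and a nondegenerate design. The minimax lower bounds concern subspaces of dimension at least $m$.

Under fourth-moment bounds and for $\delta_n\le1$, the minimax error for the eigenvalues and the Euclidean slope has order $n^{-1/2}+\delta_n$, and their estimator attains it. For jointly Gaussian data, reweighting by the residual norms restores the full-data limit law whenever $\delta_n\to0$. The root-$n$ rate then needs no projected coordinates at all: given bounds on the moments, gaps and design, the norm of each covariate suffices. The price is exponential in the discarded variance. For $\delta_n\le\log n$, the Gaussian minimax error lies between $cn^{-1/2}e^{c\delta_n}$ and $Cn^{-1/2}e^{C\delta_n}$, and the root-$n$ rate is attainable if and only if $\delta_n$ is bounded.

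## 1 Introduction

Studies that relate a clinical outcome to a medical image usually begin by compressing the image to finitely many basis coefficients. Principal components and regression coefficients are then computed from the compressed data. It is therefore useful to know how much variation the compression may discard before inference suffers.

We consider the regression of a scalar $Y$ on a vector $X\in\mathbb R^d$ and the first $m$ principal component scores of a random element $Z$ of a Hilbert space. For unprojected data, the limit theory of principal components goes back to Dauxois et al. (1982). Li et al. (2025) introduce Adaptive Subspace PCA (AS-PCA), which first applies a finite-rank orthogonal projector $G$, and a corresponding regression method, HS-PCR. Their Gaussian limits assume

(A2) (Projection accuracy) $\ \delta_n=\mathbb E\|(I-G)(Z-\mathbb EZ)\|^2=o(n^{-1})$.

They assess (A2) by a diagnostic computed from the norms of the projection residuals. Their method thus uses two summaries of each covariate, its projection and its residual norm. Condition (A2) is demanding: if the eigenvalues decay like $j^{-2}$, the rank of $G$ must grow faster than $n$.

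In numerical analysis, it is classical that Rayleigh–Ritz eigenvalues have errors of second order in the eigenfunction error (Babuška and Osborn, 1989). Chang and Hu (2026) use this effect for functional data. The closest statistical lower bounds concern curves recorded on a common grid (Bourarach et al., 2026; Holzmann and Wilk, 2026). Holzmann and Wilk show that the minimax eigenvalue error contains a discretization term even for Gaussian curves. These lower bounds involve only linear measurements.

A separate literature studies the law of $\|Z\|$ for Gaussian $Z$. It is classical that this law determines the eigenvalues, and Götze et al. (2019) bound the distance between two such laws by the distance between the spectra. Estimation requires a bound in the reverse direction, in the presence of infinitely many nuisance eigenvalues. We know of no earlier root-$n$ result for this problem.

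We make three contributions. First, under fourth moments, we weaken (A2) to $\delta_n=o(n^{-1/2})$ for eigenvalues and slopes, and show that no estimator using the same summaries can improve the exponent (Theorems 1–2). Second, for Gaussian data, we give an explicit estimator that has the same limit law under $\delta_n\to0$ alone (Theorem 3). Third, in our main result, we show that the Gaussian minimax error is $n^{-1/2}$ times a factor exponential in $\delta_n$, for $\delta_n\le\log n$ (Theorem 4). When only norms are observed, an exponential factor is necessary near every Gaussian law with distinct eigenvalues (Theorem 5).

For the classes defined in Section 2.1, and $\operatorname{rank}G\ge m$, the thresholds are as follows.

| Target | Laws | Root-$n$ rate attainable if and only if |
|---|---|---|
| Eigenfunctions | Fourth moments, or Gaussian | $\delta_n=O(n^{-1})$ |
| Eigenvalues, Euclidean slope | Fourth moments | $\delta_n=O(n^{-1/2})$ |
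| Eigenvalues, Euclidean slope | Gaussian, residual norms discarded | $\delta_n=O(n^{-1/2})$ |
| Eigenvalues, Euclidean slope | Gaussian | $\delta_n=O(1)$ |

Section 2 treats moment conditions and Section 3 treats Gaussian data. Section 4 discusses limitations. All proofs are in the supplement.

## 2 Projection thresholds under moment conditions

### 2.1 Framework: Targets, Retained Data and Risk

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, and fix $m,d\ge1$. Put $U=(Y,X^\top)^\top$, and let $(U_i,Z_i)$, $i\le n$, be independent copies of $(U,Z)$ with empirical measure $\mathbb P_n$. The means are known and taken to be zero. We write $ab^\top$ for the operator $x\mapsto\langle b,x\rangle a$. Norms of matrices and operators are Hilbert–Schmidt norms.

Let $(\lambda_j,\phi_j)$ be the eigenpairs of $V=\mathbb EZZ^\top$ in decreasing order, and put $c_j=\mathbb E(U\langle Z,\phi_j\rangle)$. The scores are uncorrelated. The population least-squares coefficients of $X$ and of the first $m$ scores are therefore given by

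$$
\Gamma=\mathbb EUU^\top-\sum_{j\le m}\frac{c_jc_j^\top}{\lambda_j},\qquad
\beta=\Gamma_{XX}^{-1}\Gamma_{XY},\qquad
\gamma_j=\frac{(1,-\beta^\top)c_j}{\lambda_j}. \tag{1}
$$

Write $\theta=(\lambda_1,\dots,\lambda_m,\beta,\gamma_1,\dots,\gamma_m)$. As usual, estimated eigenfunctions are signed to agree with the $\phi_j$. For limit laws we assume:

(B1) (Moments) $\mathbb E\|U\|^4+\mathbb E\|Z\|^4<\infty$.

(B2) (Gaps and nondegeneracy) $\lambda_1>\dots>\lambda_{m+1}$, and $\Gamma_{XX}$ is invertible.

Let $G$ be an orthogonal projector of finite rank $N\ge0$, and put $Q=I-G$. The projector may depend on $n$ and is nonrandom unless stated otherwise. The *retained data* are

$$
(U_i,\;GZ_i,\;\|QZ_i\|),\qquad i=1,\dots,n.
$$

For minimax statements, fix a constant $K\ge1$ that is sufficiently large in terms of $m$ and $d$. Let $\mathcal P(\delta)$ consist of the mean-zero laws with

$$
\mathbb E\|QZ\|^2\le\delta,\qquad \mathbb E\|U\|^4\le K,\qquad \mathbb E\|Z\|^4\le K(1+\delta)^2,
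$$
$$
\min_{j\le m}(\lambda_j-\lambda_{j+1})\ge K^{-1},\qquad \Gamma_{XX}\succeq K^{-1}I.
$$

Let $\mathcal N(\delta)$ be the subclass in which $(U,Z)$ is jointly Gaussian. Both classes increase with $\delta$.

To avoid sign conventions, let $\vartheta$ be $\theta$ with each $\gamma_j$ replaced by $\gamma_j^2$. For a parameter $\psi$ and a class $\mathcal Q$, define

$$
\mathcal R_n(\psi,\mathcal Q)=\inf_{\widehat\psi}\sup_{P\in\mathcal Q}\mathbb E_P\{1\wedge\|\widehat\psi-\psi(P)\|\},
$$

where $\widehat\psi$ ranges over all functions of the retained data. Unless stated otherwise, the positive constants $c,C$ depend only on $m,d,K$.

### 2.2 HS-PCR Beyond Assumption (A2)

Let $\widetilde\theta_n$ be the value of $\theta$ at the empirical law of $(U_i,Z_i)$. This full-data estimator is asymptotically normal under (B1)–(B2), by the Hilbert-space central limit theorem and the delta method. The HS-PCR estimator $\widehat\theta_n$ is the value of $\theta$ at the empirical law of $(U_i,GZ_i)$.

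The diagnostic of Li et al. is $\widehat T_n=\sqrt n\,\widehat\delta_n/(\widehat S_n^2+1/n)^{1/2}$, where $\widehat\delta_n$ and $\widehat S_n^2$ are the empirical mean and variance of $\|QZ_i\|^2$.

**Theorem 1** (Relaxed projection accuracy). *Assume (B1)–(B2). Then $\sqrt n(\widehat\theta_n-\widetilde\theta_n)\to0$ in probability in each of the following cases:*

*(a) $G$ is nonrandom and $\delta_n=o(n^{-1/2})$;*

*(b) $G$ is chosen from the data in any way such that $\widehat T_n\le z$, for a fixed $z>0$.*

**Remark.** Since (A2) implies (a), the common limit law is the one that HS-PCR has under (A2). Part (b) covers the recommendation of Li et al. to enlarge the basis until the diagnostic passes. The proof is unchanged if the data are centered at their sample means.

### 2.3 A Matching Lower Bound

**Theorem 2** (Minimax rates under fourth moments). *Let $N\ge m$ and $0\le\delta\le1$, and let $\psi$ be any of $\lambda_m$, $\beta$ and $\vartheta$.*

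*(a) $c(n^{-1/2}+\delta)\le\mathcal R_n(\psi,\mathcal P(\delta))\le C(n^{-1/2}+\delta)$, and HS-PCR attains the upper bound.*

*(b) The same lower bound holds over $\mathcal N(\delta)$ for estimators that do not use the residual norms.*

*(c) $c\sqrt\delta\le\mathcal R_n(\phi_m\phi_m^\top,\mathcal N(\delta))\le\mathcal R_n(\phi_m\phi_m^\top,\mathcal P(\delta))\le C(n^{-1/2}+\sqrt\delta)$.*

**Remark.** The exponent in (A2) is thus sharp for eigenfunctions. By (a) and (b), neither the residual norms alone nor Gaussianity alone improves the threshold $n^{-1/2}$ for eigenvalues and slopes. The next section combines the two.

## 3 Projection thresholds for Gaussian data

### 3.1 The Reweighted Estimation Procedure

Put $R=\|QZ\|^2/2$. For $s\ge0$, define the weighted empirical measure

$$
\mathbb P_{n,s}f=\mathbb P_n(fe^{sR})/\mathbb P_ne^{sR},
$$

and write $\operatorname{Cov}_{n,s}$ for covariance under it. Let $\widehat C(s)=\mathbb P_{n,s}\{(GZ)(GZ)^\top\}$. AS-PCA corresponds to $s=0$.

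**Stage 1: Eigenvalues.** For $j\le m$, let $\widehat s_j$ be the smallest positive solution of $s\,\lambda_j\{\widehat C(s)\}=1$. Put $\lambda_j^*=1/\widehat s_j$, and let $\widehat v_j$ be the $j$th unit eigenvector of $\widehat C(\widehat s_j)$.

**Stage 2: Cross-covariances.** Put

$$
\widehat\kappa_j=1+\widehat s_j^{\,2}\operatorname{Cov}_{n,\widehat s_j}\big(R,\langle GZ,\widehat v_j\rangle^2\big),\qquad
c_j^*=\widehat\kappa_j^{-1/2}\,\mathbb P_{n,\widehat s_j}\big(U\langle GZ,\widehat v_j\rangle\big).
$$

**Stage 3: Regression.** Substitute $\lambda_j^*$, $c_j^*$ and $\mathbb P_nUU^\top$ into (1), and call the result $\theta_n^*$. If a step is undefined, set $\theta_n^*=0$.

**Theorem 3** (Full-data limit under vanishing projection error). *Let $(U,Z)$ be jointly Gaussian and satisfy (B2). If $\delta_n\to0$, however slowly, then $\sqrt n(\theta_n^*-\widetilde\theta_n)\to0$ in probability.*

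**Remark.** At the population level, the weight $e^{R/\lambda_j}$ makes $G\phi_j$ an eigenvector of the projected covariance with eigenvalue exactly $\lambda_j$. Stage 1 is a form of the Schur-complement partitioning method (Löwdin, 1962). Under Gaussianity, the Schur complement can be estimated from residual norms.

**Remark** (Sharpness). A small fixed projection error already causes a loss of efficiency. Take $U$ independent of $Z$, and let $Z$ be nondegenerate Gaussian on the span of unit vectors $e\in G\mathcal H$ and $e'\in Q\mathcal H$, with $\phi_1$ parallel to neither. Such laws have arbitrarily small projection error.

If only $\lambda_1$ varies, the score is affine in $\langle Z,\phi_1\rangle^2$. It is not a function of the retained data, which omit the sign of $\langle Z,e'\rangle$. The score of the retained data is its conditional expectation, so the information is strictly below $1/(2\lambda_1^2)$. By the convolution theorem (van der Vaart, 1998, Chapter 8), no regular estimator has the full-data limit $N(0,2\lambda_1^2)$.

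### 3.2 Root-$n$ Estimation from Norms and Its Exponential Price

Although efficiency can be lost, the root-$n$ rate survives any bounded projection error.

**Theorem 4** (Gaussian minimax rate).

*(a) For every $\delta\ge0$ and every $G$, including $G=0$, there is an estimator $\widehat\vartheta$ that depends on the data only through $(U_i,\|Z_i\|)_{i\le n}$ and satisfies*

$$
\sup_{P\in\mathcal N(\delta)}\mathbb E_P\{1\wedge\|\widehat\vartheta-\vartheta\|\}\le Cn^{-1/2}e^{C\delta}.
$$

*The estimator uses the values of $K$ and $\delta$.*

*(b) If $N\ge m$ and $\psi$ is any of $\lambda_m$, $\beta$ and $\vartheta$, then*

$$
\mathcal R_n(\psi,\mathcal N(\delta))\ge cn^{-1/2}\exp\{c\min(\delta,\log n)\}.
$$

*Consequently, for $N\ge m$, we have $\mathcal R_n(\psi,\mathcal N(\delta_n))=O(n^{-1/2})$ if and only if $\delta_n=O(1)$.*

**Remark.** Part (a) uses only retained data, since $\|Z\|^2=\|GZ\|^2+\|QZ\|^2$. It estimates the coefficient of $X$ adjusted for $m$ principal components without observing any score or coordinate of $Z$. The reason is that $\sum_k\lambda_k<\infty$ is the Blaschke condition for the points $1/\lambda_k$, which makes a certain analytic continuation Lipschitz stable. This mechanism is familiar from the Müntz–Szász theorem (Borwein and Erdélyi, 1995).

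The laws used in (b) satisfy $\|G\phi_m\|^2\ge1/33$. The lower bound therefore does not depend on hiding the component from the projection.

### 3.3 A Lower Bound at Every Simple Spectrum

For norms alone, the exponential factor also appears locally. Let $\mathbf r=\operatorname{tr}V/\lambda_1$ be the effective rank, as in Koltchinskii and Lounici (2017).

**Theorem 5** (Local lower bound). *Let $V\ne0$ be a covariance operator whose positive eigenvalues are distinct. There are covariance operators $V_n$ with the same eigenfunctions and $\|V_n-V\|=O(n^{-1/2})$ for which the following holds. Every estimator $\widehat\lambda$ based on the norms of $n$ independent centered Gaussian observations satisfies*

$$
\liminf_{n\to\infty}\sqrt n\max_{V'\in\{V,V_n\}}\mathbb E_{V'}|\widehat\lambda-\lambda_1(V')|
\ \ge\ \frac{c\lambda_1}{\sqrt{\mathbf r}}\prod_{k\ge2}\Big(1-\frac{\lambda_k}{\lambda_1}\Big)^{-1}
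\ \ge\ \frac{c\lambda_1e^{\mathbf r-1}}{\sqrt{\mathbf r}},
$$

*where $c>0$ is an absolute constant.*

## 4 Conclusions and discussions

The projection accuracy required by Li et al. (2025) has the right exponent for eigenfunctions. For eigenvalues and slopes, its square root suffices under fourth moments, and their estimator is then rate optimal. For Gaussian data, one residual norm per subject allows the discarded variance to stay bounded away from zero.

These results have three limitations. The lower bounds concern the retained data, and do not constrain an analyst who can return to the full $Z_i$. The Gaussian estimators require exact norms, and the estimator of Theorem 4 comes with no computational guarantee. Finally, Gaussianity cannot be verified from the retained data: the proof of Theorem 2 gives a Gaussian and a non-Gaussian law that produce identically distributed retained data.

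We leave open the best constant in the exponent of Theorem 4, and the thresholds for elliptical laws and for independent non-Gaussian scores.

## References

Babuška, I. and Osborn, J. E. (1989). Finite element-Galerkin approximation of the eigenvalues and eigenvectors of selfadjoint problems. *Mathematics of Computation* 52, 275–297.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

Bourarach, N., Picard, F., Rivoirard, V. and Roche, A. (2026). Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Dauxois, J., Pousse, A. and Romain, Y. (1982). Asymptotic theory for the principal component analysis of a vector random function. *Journal of Multivariate Analysis* 12, 136–154.

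Götze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli* 25, 2538–2563.

Holzmann, H. and Wilk, K. (2026). Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Springer.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23, 110–133.

Li, X., Hoch, M. and Kosorok, M. R. (2025). Linear regression using principal components from general Hilbert-space-valued covariates. arXiv:2504.16780.

Löwdin, P.-O. (1962). Studies in perturbation theory. IV. *Journal of Mathematical Physics* 3, 969–982.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

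---

# Supplemental Materials

## S.1 Technical Details

Write $J_0=(U,Z)$, $B_0=\mathbb EJ_0J_0^\top$ and $E_n=\mathbb P_nJ_0J_0^\top-B_0$, so that $\mathbb E\|E_n\|^2\le\mathbb E\|J_0\|^4/n$. We use three standard facts.

**(F1)** An isolated simple eigenvalue of a self-adjoint operator and its suitably signed unit eigenvector are continuously differentiable functions of the operator. They are Lipschitz in a neighborhood, with radius and constant determined by the gap (Kato, 1976).

**(F2)** Suppose that the laws of one observation under $P_1$ and $P_0$ have Kullback–Leibler divergence at most $\kappa/n$. Then every estimator of $\psi$ errs by at least $\|\psi(P_1)-\psi(P_0)\|/2$ with probability at least $e^{-\kappa}/4$ under one of the two laws (Tsybakov, 2009, Theorem 2.2).

**(F3)** Let $S_f$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity $f$, where $\int yf(y)\,dy<\infty$. Then

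$$
\mathbb Ee^{sS_f}=\exp\int(e^{sy}-1)f(y)\,dy\quad(s\le0),\qquad
\mathrm{KL}(S_{f_1}\|S_{f_0})\le\int\frac{(f_1-f_0)^2}{f_0}.
$$

Indeed, the divergence between the processes is $\int\{f_1\log(f_1/f_0)-f_1+f_0\}$. The inequality follows from data processing and $\log x\le x-1$.

### S.1.1 Proof of Theorem 1

**Lemma S.1.** *Let $P$ satisfy $P\|J_0\|^2\le L$, $\min_{j\le m}(\lambda_j-\lambda_{j+1})\ge1/L$ and $\Gamma_{XX}\succeq I/L$. Put $\delta=P\|QZ\|^2$, and let a superscript $G$ denote quantities computed from $(U,GZ)$. There are constants depending only on $L,m,d$ such that, if $\delta\le c$, then*

$$
\|\theta^G-\theta\|\le C\delta,\qquad \max_{j\le m}\|\phi_j^G-\phi_j\|\le C\sqrt\delta .
$$

*Proof.* The operator $GVG$ has the same nonzero eigenvalues as $V-V^{1/2}QV^{1/2}$. The subtracted operator is positive with trace $\delta$, so $0\le\lambda_k-\lambda_k^G\le\delta$ for all $k$.

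Fix $j\le m$. Since $\delta=\sum_k\lambda_k\|Q\phi_k\|^2$, we have $\|Q\phi_j\|^2\le\delta/\lambda_j$ and $\|VQ\|^2\le\lambda_1\delta$. Hence

$$
\|(GVG-\lambda_j)G\phi_j\|=\|GVQ\phi_j\|\le\|VQ\|\,\|Q\phi_j\|\le C\delta .
$$

Every eigenvalue of $GVG$ other than the $j$th is at distance at least $1/L-\delta$ from $\lambda_j$. The part of $G\phi_j$ orthogonal to $\phi_j^G$ therefore has norm at most $C\delta$. Since $1-\|G\phi_j\|^2\le C\delta$, it follows that $\|\phi_j^G-G\phi_j\|\le C\delta$. This gives the eigenfunction bound.

Finally,

$$
c_j-c_j^G=P\big(U\langle GZ,G\phi_j-\phi_j^G\rangle\big)+P\big(U\langle QZ,Q\phi_j\rangle\big).
$$

Both terms have norm at most $C\delta$ by Cauchy–Schwarz. Now apply (1). ∎

By (F1), the empirical law satisfies the hypotheses of the lemma for a fixed $L$, with probability tending to one. The lemma holds for all projectors simultaneously. It is therefore enough to show that $\widehat\delta_n=o_P(n^{-1/2})$.

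In case (a), this is Markov's inequality. In case (b), put $M_n=\max_i\|Z_i\|^2$, which is $o_P(\sqrt n)$ by (B1). Since $\widehat S_n^2\le M_n\widehat\delta_n$, the condition $\widehat T_n\le z$ gives $n\widehat\delta_n^2\le z^2(M_n\widehat\delta_n+1/n)$. Thus $\widehat\delta_n\le(z^2M_n+z)/n=o_P(n^{-1/2})$. ∎

### S.1.2 Proof of Theorem 2

*Upper bounds.* On the event $\|E_n\|+\widehat\delta_n\le c$, (F1) and Lemma S.1 bound the error in $\vartheta$ by $C(\|E_n\|+\widehat\delta_n)$. They bound the error in each $\phi_j\phi_j^\top$, $j\le m$, by $C(\|E_n\|+\widehat\delta_n^{1/2})$. Off this event, the truncated losses satisfy the same bounds with a larger $C$. Take expectations.

*Reduction for the lower bounds.* It is enough to construct laws with $m=d=1$ and $\lambda_1<2$, using a single unit vector $e\in G\mathcal H$. For general $m$ and $d$, add independent Gaussian components of variances $3,\dots,m+1$ along further orthonormal directions in $G\mathcal H$, and append independent standard normal coordinates to $X$.

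*The term in $\delta$.* Let $\xi,\eta,\varepsilon_1,\varepsilon_2$ be independent standard normal variables, let $e'\in Q\mathcal H$ be a unit vector, and put $a=\sqrt{\delta/8}$. Define

$$
Y=\xi+\varepsilon_1,\qquad X=\eta+\varepsilon_2,\qquad Z=\xi e+a\zeta(\xi+\eta)e'.
$$

Here $\zeta$ is $1$, $-1$, $0$ or an independent symmetric sign. All four laws belong to $\mathcal P(\delta)$, and the first three are Gaussian.

If $\zeta$ is zero or a random sign, the leading score is $\xi$. Then $\lambda_1=1$ and $\beta=0$.

If $\zeta=\pm1$, the leading eigenvalue $\lambda\in[1,5/4]$ satisfies $(\lambda-1)(\lambda-2a^2)=a^2$. Thus $4a^2/5\le\lambda-1\le4a^2/3$. For $a>0$, the eigenvector is proportional to $ae\pm(\lambda-1)e'$, and its score is proportional to $\lambda\xi+(\lambda-1)\eta$. Hence

$$
\Gamma_{XY}=-\frac{\lambda(\lambda-1)}{\lambda^2+(\lambda-1)^2},\qquad 1\le\Gamma_{XX}\le2,
$$

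so both $\lambda-1$ and $|\beta|$ are at least $c\delta$.

We now apply (F2) with $\kappa=0$ to three pairs.

- The choices $\zeta=1$ and a random sign give the same retained data. This yields the term $c\delta$ in (a).
- The choices $\zeta=1$ and $\zeta=0$ give the same $(U,GZ)$. This yields the term $c\delta$ in (b).
- The choices $\zeta=1$ and $\zeta=-1$ give the same retained data, and their leading eigenprojectors are at least $c\sqrt\delta$ apart. This yields (c).

*The term in $n$.* Start from $\zeta=0$ and put $t=n^{-1/2}/4$. Replace $Z$ by $(1+t)Z$ and $Y$ by $Y+tX$. This changes both $\lambda_1$ and $\beta$ by at least $t$. The two nondegenerate trivariate Gaussian laws have divergence $O(t^2)$. Thus (F2) gives

$$
\mathcal R_n(\psi,\mathcal N(0))\ge cn^{-1/2}. \tag{S.1}
$$

Combining the two lower bounds completes the proof. ∎

### S.1.3 Proof of Theorem 3

Put $s_j=1/\lambda_j$ and $\bar s=2/\lambda_m$. Since $QZ$ is Gaussian, $\mathbb ER^p\le C_p\delta_n^p$, and $\mathbb Ee^{sR}\le(1-s\delta_n)^{-1/2}$ whenever $0\le s\delta_n<1$. Therefore

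$$
\sup_{0\le s\le\bar s}\{|e^{sR}-1|+Re^{sR}+R^2e^{sR}\}\to0\quad\text{in every }L^p,\ p<\infty. \tag{S.2}
$$

For large $n$ and $s\le\bar s$, let $P_s$ be the law with density proportional to $e^{sR}$ with respect to $P$. It is centered Gaussian. Write $V_s=P_sZZ^\top$ and $C(s)=GV_sG$.

*Step 1: exact identities.* Let $L$ be any continuous linear functional of $(U,Z)$. Gaussian integration by parts gives

$$
P_s(L\langle Z,\phi_j\rangle)=P(L\langle Z,\phi_j\rangle)+sP_s(L\langle QZ,V\phi_j\rangle).
$$

At $s=s_j$, this reads $P_{s_j}(L\langle Z,G\phi_j\rangle)=P(L\langle Z,\phi_j\rangle)$. Hence

$$
V_{s_j}G\phi_j=\lambda_j\phi_j,\qquad P_{s_j}(U\langle Z,G\phi_j\rangle)=c_j .
$$

Put $\kappa_j=\|G\phi_j\|^{-2}$, which tends to one, and $v_j=\kappa_j^{1/2}G\phi_j$. The Gaussian fourth-moment formula gives $\operatorname{Cov}_{s_j}(R,\langle Z,v_j\rangle^2)=\|QV_{s_j}v_j\|^2=\lambda_j^2(\kappa_j-1)$. Thus

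$$
C(s_j)v_j=\lambda_jv_j,\qquad P_{s_j}(U\langle Z,v_j\rangle)=\kappa_j^{1/2}c_j,\qquad
\kappa_j=1+s_j^2\langle v_j,C'(s_j)v_j\rangle. \tag{S.3}
$$

The last identity uses $\partial_sP_sf=\operatorname{Cov}_s(R,f)$. In the same way, $\widehat\kappa_j=1+\widehat s_j^{\,2}\langle\widehat v_j,\widehat C'(\widehat s_j)\widehat v_j\rangle$.

*Step 2: uniform expansions.* Let $J=(U,GZ)$, $B(s)=P_sJJ^\top$ and $\widehat B(s)=\mathbb P_{n,s}JJ^\top$. Since $J\to J_0$ in $L^4$, (S.2) gives $B(s)\to B_0$, $B'(s)\to0$ and $B''(s)\to0$, uniformly on $[0,\bar s]$.

For a Hilbert-valued random function $f_s$ that is continuously differentiable in $s$,

$$
\sqrt n\,\mathbb E\sup_{s\le\bar s}\|(\mathbb P_n-P)f_s\|\le(P\|f_0\|^2)^{1/2}+\int_0^{\bar s}(P\|\partial_sf_s\|^2)^{1/2}ds .
$$

Apply this to $f_s=(e^{sR}-1)(1,JJ^\top)$ and to its derivative. In both cases the right side tends to zero by (S.2). Also $(\mathbb P_n-P)JJ^\top=E_n+o_P(n^{-1/2})$. Taking ratios gives, uniformly in $s$,

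$$
\widehat B(s)-B(s)=E_n+o_P(n^{-1/2}),\qquad \widehat B'(s)-B'(s)=o_P(n^{-1/2}). \tag{S.4}
$$

*Step 3: the fixed point.* We have $\lambda_j\{\widehat C(s)\}\to\lambda_j$ uniformly in probability. Hence $\widehat s_j$ exists in $[0,\bar s]$ with probability tending to one, and $\widehat s_j\to s_j$.

Since $C(s_j)\to V$, the eigenvalue in (S.3) is the $j$th eigenvalue of $C(s_j)$ for large $n$. Weyl's inequality then gives

$$
|1/\widehat s_j-1/s_j|\le\|\widehat C(\widehat s_j)-C(s_j)\|\le O_P(n^{-1/2})+o(1)|\widehat s_j-s_j|.
$$

Thus $\widehat s_j-s_j=O_P(n^{-1/2})$. By (S.4) and the convergence of $B'$ and $B''$ to zero,

$$
\widehat B(\widehat s_j)=B(s_j)+E_n+o_P(n^{-1/2}),\qquad \widehat B'(\widehat s_j)=B'(s_j)+o_P(n^{-1/2}).
$$

*Step 4: linearization.* For $B$ near $B_0$, let $\Psi(B)=(\lambda,v,B_{UZ}v)$, where $(\lambda,v)$ is the $j$th eigenpair of the block $B_{ZZ}$. By (F1) and $B(s_j)\to B_0$,

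$$
\Psi\{\widehat B(\widehat s_j)\}-\Psi\{B(s_j)\}=\Psi'(B_0)E_n+o_P(n^{-1/2}).
$$

By (S.3), $\Psi\{B(s_j)\}=(\lambda_j,v_j,\kappa_j^{1/2}c_j)$. In particular, $\widehat v_j-v_j=O_P(n^{-1/2})$. Since $C'(s_j)\to0$, it follows that $\widehat\kappa_j-\kappa_j=o_P(n^{-1/2})$.

Therefore $(\lambda_j^*-\lambda_j,\ c_j^*-c_j)$ equals the first and third components of $\Psi'(B_0)E_n$, up to $o_P(n^{-1/2})$. The full-data estimates, which are the same components of $\Psi(B_0+E_n)$, have this expansion too. Formula (1) completes the proof. ∎

### S.1.4 Proof of Theorem 4(a)

Put $T=\sqrt K(1+\delta)\ge1$, which bounds $\operatorname{tr}V$ on $\mathcal N(\delta)$. For imaginary $s$, define

$$
\varphi(s)=Pe^{s\|Z\|^2/2},\qquad \Phi(s)=P\big(UU^\top e^{s\|Z\|^2/2}\big).
$$

For two laws, define the pseudometric

$$
\Delta(P_1,P_2)=\|(P_1-P_2)UU^\top\|+\int_{\mathbb R}\big(|\varphi_1-\varphi_2|+\|\Phi_1-\Phi_2\|\big)(iy)\,\frac{dy}{\pi(1+y^2)} .
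$$

It depends only on the laws of $(U,\|Z\|)$.

**Lemma S.2** (Lipschitz stability). *If $P_1,P_2\in\mathcal N(\delta)$, then $1\wedge\|\vartheta(P_1)-\vartheta(P_2)\|\le e^{CT}\Delta(P_1,P_2)$.*

*Proof.* Write $\Delta=\Delta(P_1,P_2)$.

*Step 1: entire functions.* Under either law, write

$$
Z=\sum_k\lambda_k^{1/2}\eta_k\phi_k,\qquad U=\sum_ka_k\eta_k+\varepsilon,\qquad a_k=\lambda_k^{-1/2}c_k.
$$

The sums run over positive eigenvalues, the $\eta_k$ are independent standard normal variables, and $\varepsilon$ is independent of them. Note that $\sum_k\|a_k\|^2+\mathbb E\|\varepsilon\|^2\le\sqrt K$. Define

$$
D(s)=\prod_k(1-s\lambda_k),\qquad M(s)=\mathbb E\varepsilon\varepsilon^\top+\sum_k\frac{a_ka_k^\top}{1-s\lambda_k},\qquad F=DM .
$$

The functions $D$ and $F$ are entire. On the imaginary axis, Gaussian integration gives $\varphi^2=1/D$ and $\Phi=\varphi M$. Hence

$$
D=\varphi^{-2},\qquad F=\Phi\varphi^{-3}\qquad\text{on }i\mathbb R. \tag{S.5}
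$$

For $\operatorname{Re}s\ge0$ we have $\max(1,|1-s\lambda_k|)\le|1+s\lambda_k|$. Consequently

$$
\max\{1,\ |D(s)|,\ K^{-1/2}\|F(s)\|\}\le|D(-s)|\le e^{T|s|}. \tag{S.6}
$$

*Step 2: continuation into the right half-plane.* Put $A(s)=D_1(-s)D_2(-s)$ and

$$
H=(D_1-D_2,\ F_1-F_2)/A^2 .
$$

By (S.6), $H$ is bounded and analytic on the closed right half-plane. It is therefore the Poisson integral of its boundary values.

On the imaginary axis, $|A|=|\varphi_1\varphi_2|^{-2}$, $|\varphi_l|\le1$ and $\|\Phi_l\|\le\sqrt K$. By (S.5), on this axis

$$
\|H\|\le|\varphi_1^2-\varphi_2^2|+\|\Phi_1\varphi_2^3-\Phi_2\varphi_1^3\|\le C\big(|\varphi_1-\varphi_2|+\|\Phi_1-\Phi_2\|\big).
$$

By Harnack's inequality, the Poisson kernel at $s$ is at most $|1+s|^2/\operatorname{Re}s$ times the kernel $\{\pi(1+y^2)\}^{-1}$ at $1$. For $s=1/z$, this factor equals $|1+z|^2/\operatorname{Re}z$.

Put $g=1/(2K)$. Using (S.6) to bound $A^2$, we obtain

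$$
|(D_1-D_2)(1/z)|+\|(F_1-F_2)(1/z)\|\le e^{C_1T}\Delta
\quad\text{if }\operatorname{Re}z\ge g,\ |z|\le T+g. \tag{S.7}
$$

*Step 3: eigenvalues.* Let $\lambda_k$ and $\lambda_k'$ denote the eigenvalues under $P_1$ and $P_2$. If $|z-\lambda_k|\ge g$, then

$$
|1-\lambda_k/z|^{-1}=|1+\lambda_k/(z-\lambda_k)|\le e^{\lambda_k/g}. \tag{S.8}
$$

Consider the disjoint open discs of radius $g$ about $\lambda_1,\dots,\lambda_m$. By (S.8), $|D_1(1/z)|\ge e^{-T/g}$ on their boundaries and on the part of $[\lambda_m-g,T]$ outside them. These sets and the discs lie in the region of (S.7).

We may assume $e^{C_1T}\Delta\le e^{-T/g}/2$, since otherwise the lemma is immediate. By Rouché's theorem, each disc then contains exactly one zero of $D_2(1/z)$. There is no other zero in $[\lambda_m-g,T]$, so the zero in the $j$th disc is $\lambda_j'$.

Evaluate $D_1$ at $1/\lambda_j'$, and apply (S.8) to the factors with $k\ne j$. This gives

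$$
|\lambda_j'-\lambda_j|\le Te^{T/g}|D_1(1/\lambda_j')|=Te^{T/g}|(D_1-D_2)(1/\lambda_j')|\le e^{CT}\Delta .
$$

*Step 4: regression coefficients.* Under either law,

$$
M(1/z)=\mathbb EUU^\top+\sum_k\frac{c_kc_k^\top}{z-\lambda_k}.
$$

Thus $c_jc_j^\top=(2\pi i)^{-1}\oint(F/D)(1/z)\,dz$ for both laws, with the integral taken around the $j$th disc. On that circle, both denominators have modulus at least $e^{-T/g}/2$. By (S.6) and (S.7), the two matrices $c_jc_j^\top$ differ by at most $e^{CT}\Delta$.

By (1), $\vartheta$ is a function of $\mathbb EUU^\top$ and $(\lambda_j,c_jc_j^\top)_{j\le m}$. On the class, this function is Lipschitz with a constant polynomial in $T$. The lemma follows. ∎

The pseudometric $\Delta$ is separable on $\mathcal N(\delta)$, because it is induced by an embedding into the product of a Euclidean space and a separable $L^1$ space. Fix a dense sequence. Let $\widehat P$ be its first member whose distance from $\mathbb P_n$ is within $n^{-1/2}$ of the infimum. For $P\in\mathcal N(\delta)$,

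$$
\Delta(\widehat P,P)\le2\Delta(\mathbb P_n,P)+n^{-1/2},\qquad
\mathbb E\Delta(\mathbb P_n,P)\le(1+2\sqrt K)n^{-1/2}.
$$

The second bound follows from the variance of each sample mean. Lemma S.2 proves (a) with $\widehat\vartheta=\vartheta(\widehat P)$. ∎

### S.1.5 Proof of Theorem 4(b)

As in Section S.1.2, take $m=d=1$. Put

$$
q=\lfloor\min(\delta-2,\ \log n/\log64)\rfloor .
$$

If $q<400$, then $\min(\delta,\log n)$ is bounded and (S.1) suffices. Assume $q\ge400$, so that $q\ge c\min(\delta,\log n)$.

*Step 1: construction.* For $0\le k\le q$ and $0\le t\le2^{-q}$, define

$$
a_k=1+\frac kq,\qquad w_k=\mathbf 1\{k=0\}+\binom qk\{2^{-q}+(-1)^kt\},\qquad b_k=\frac{\sqrt{w_k}}{a_k}.
$$

The $w_k$ are nonnegative and sum to $2$, and $w_0\ge1$. For $s<1$, put

$$
f_t(y)=\sum_kw_ke^{-a_ky},\qquad
h_t(s)=s+\int_0^\infty(e^{sy}-1)f_t(y)\,dy=s+\sum_k\frac{b_k^2a_ks}{a_k-s}.
$$

Then

$$
e^{-y}\le f_t(y)\le2e^{-y},\qquad f_t(y)-f_0(y)=te^{-y}u(y),\qquad u(y)=(1-e^{-y/q})^q. \tag{S.9}
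$$

Let $v=1/h_0(3/4)$, which is at most $4/15$ and does not depend on $t$. Take $\xi\sim N(0,v)$ and standard normal $\eta_k,\varepsilon_1,\varepsilon_2$, all independent. With orthonormal $e_0,\dots,e_q\in Q\mathcal H$, let $P^{(t)}$ be the law of

$$
Y=\xi+\varepsilon_1,\qquad X=\xi+\varepsilon_2,\qquad Z=\xi e+\sum_{k=0}^q(b_k\xi+a_k^{-1/2}\eta_k)e_k .
$$

Its projection error is at most $2v+q+1\le\delta$.

*Step 2: the parameters.* On the span of $e,e_0,\dots,e_q$, the inverse covariance of $Z$ has quadratic form $x^2/v+\sum_ka_k(z_k-b_kx)^2$. Direct multiplication shows that $s<1$ is an eigenvalue of this matrix whenever $h_t(s)=1/v$. A corresponding eigenvector is

$$
e+\sum_k\frac{a_kb_k}{a_k-s}\,e_k,
$$

and its squared norm is $h_t'(s)$.

By (S.9), $h_t(1/2)\le5/2<1/v\le h_t(3/4)$. There is therefore a solution $s_t\in(1/2,3/4]$, and $s_0=3/4$. By interlacing with the block $\operatorname{diag}(a_k)$, all other eigenvalues of the inverse covariance are at least $1$. Hence

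$$
\lambda_1=1/s_t\in[4/3,2),\qquad\lambda_2\le1,\qquad\langle\phi_1,e\rangle^2=1/h_t'(s_t).
$$

Writing $p_t=s_th_t'(s_t)$, formula (1) gives

$$
\Gamma_{XY}=v-1/p_t\in[0,1],\qquad\Gamma_{XX}=1+\Gamma_{XY}. \tag{S.10}
$$

In particular, $P^{(t)}\in\mathcal N(\delta)$.

*Step 3: the divergence.* The law of $(U,GZ)$ does not depend on $t$. For $s\le0$,

$$
\mathbb E(e^{sR}\mid U,GZ)=\prod_k(1-s/a_k)^{-1/2}\exp\Big\{\frac{\xi^2}2\int(e^{sy}-1)f_t(y)\,dy\Big\}.
$$

Conditionally, $R$ is thus distributed as $S_{\xi^2f_t/2}$ plus an independent variable whose law does not depend on $t$. By (F3) and (S.9), the divergence between the laws of one retained observation under $P^{(t)}$ and $P^{(0)}$ is at most $(v/2)t^2\int u^2e^{-y}dy$.

For $x>0$, the beta integral gives

$$
I(x):=\int_0^\infty u(y)e^{-xy}dy=\frac1x\prod_{k=1}^q\frac k{k+qx}. \tag{S.11}
$$

Since $u$ is increasing, $u(y)e^{-y/2}\le I(1/2)/2$. The divergence is therefore at most $t^2I(1/2)^2$.

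Choose $t=\{\sqrt n\,I(1/2)\}^{-1}$, so that the divergence is at most $1/n$. This choice satisfies $t\le2^{-q}$, because $I(1/2)\ge I(1)\ge4^{-q}$ and $\sqrt n\ge8^q$.

*Step 4: separation.* Put $\tau=tI(1/4)$. By (S.11),

$$
\tau=\frac2{\sqrt n}\prod_{k=1}^q\frac{k+q/2}{k+q/4}\ge n^{-1/2}(6/5)^q .
$$

On $[0,3/4]$, (S.9) gives $1\le h_t'\le33$ and $0\le\{sh_t'(s)\}'\le225$. Since $I(1)\le I(1/4)/4$,

$$
h_t(3/4)-1/v=t\{I(1/4)-I(1)\}\in[3\tau/4,\ \tau].
$$

It follows that $\tau/44\le3/4-s_t\le\tau$. The two leading eigenvalues therefore differ by at least $\tau/44$.

For the slope, (S.11) gives

$$
-I'(1/4)=I(1/4)\sum_{k=0}^q\frac1{1/4+k/q}\ge\frac{4q}5I(1/4).
$$

Since $h_t'(3/4)-h_0'(3/4)=-tI'(1/4)$, we obtain

$$
p_t-p_0\ge-225\,(3/4-s_t)-\tfrac34tI'(1/4)\ge(3q/5-225)\tau\ge\tau .
$$

Both $p_t$ and $p_0$ are at most $25$. By (S.10), the two slopes differ by at least $\tau/2500$. Fact (F2) now bounds the risk for each parameter below by $cn^{-1/2}(6/5)^q$, which proves (b). ∎

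### S.1.6 Proof of Theorem 5

By scaling, assume $\lambda_1=1$, so that $\mathbf r=\sum_k\lambda_k$. The variable $\|Z\|^2/2$ is a sum of independent gamma variables of shape $1/2$. It is distributed as $S_{f_0}$ with

$$
f_0(y)=\frac1{2y}\sum_{k:\lambda_k>0}e^{-y/\lambda_k}\ge\frac{e^{-y}}{2y}.
$$

Let $\Pi=\prod_{k\ge2}(1-\lambda_k)^{-1}$, and choose a finite $q$ with $\lambda_q>0$ and $\prod_{k=2}^q(1-\lambda_k)^{-1}\ge\Pi/2$. Put $\alpha_k=1/\lambda_k-1/2$ for $k\le q$. These numbers are distinct, so there is a partial fraction expansion

$$
\mathcal L(z):=\frac1{z+1/2}\prod_{k=2}^q\frac{\alpha_k-z}{\alpha_k+z}=\sum_{k=1}^q\frac{\nu_k}{z+\alpha_k}.
$$

The residue at $-1/2$ is $\nu_1=\prod_{k=2}^q(1-\lambda_k)^{-1}\ge\Pi/2$.

The function $\mathcal L$ is the Laplace transform of $w(y)=\sum_k\nu_ke^{-\alpha_ky}$, a classical Müntz–Legendre function. On the imaginary axis,

$$
|\mathcal L(z)|=|z+1/2|^{-1},\qquad |\mathcal L'(z)/\mathcal L(z)|\le\sum_{k\le q}2/\alpha_k\le4\mathbf r .
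$$

The transform of $yw(y)$ is $-\mathcal L'$. Plancherel's identity therefore gives $\int_0^\infty w^2=1$ and $\int_0^\infty yw^2\le4\mathbf r$.

Replace $1/\lambda_k$ by $1/\lambda_k+t\nu_k$ for $k\le q$, and let $f_t$ be the resulting intensity. As $t\to0$, the ratio $(f_t-f_0)/t$ tends to $-e^{-y/2}w(y)/2$. For small $t$, it is bounded in absolute value by a constant multiple of $e^{-3y/4}$. By (F3) and dominated convergence,

$$
\limsup_{t\to0}t^{-2}\,\mathrm{KL}(S_{f_t}\|S_{f_0})\le\frac12\int_0^\infty yw^2\le2\mathbf r .
$$

For large $n$, let $V_n$ correspond to $t=(n\mathbf r)^{-1/2}$. The divergence is then at most $3/n$, while

$$
|\lambda_1(V_n)-1|=\{1+o(1)\}\,t\nu_1\ge\{1+o(1)\}\frac{\Pi}{2\sqrt{n\mathbf r}} .
$$

Fact (F2) gives the first inequality of the theorem. The second follows from $(1-x)^{-1}\ge e^x$ for $0\le x<1$. ∎
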